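# A Short Proof of Greedy Optimality for Pipelined Query Operators with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of arranging $n$ query operators, with independent selectivities and arbitrary precedence constraints, into a pipelined plan of minimum *bottleneck* cost. Burge, Munagala, and Srivastava showed that a greedy algorithm solves this problem optimally in $O(n^5)$ time, by an exchange argument that repeatedly rewires an optimal plan. We give a two-paragraph proof of optimality that modifies no plan and has no case analysis. It rests on one inequality: enlarging a precedence-closed set by its predecessors in the greedy plan never increases its combined selectivity. The optimality proof extends to correlated selectivities when the combined selectivity is positive and log-submodular. We also shorten the same authors' reduction from densest $k$-subgraph to optimization under the *sum* cost metric, and improve its exponent.

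## 1. INTRODUCTION

We study queries in which a stream of data items passes through a collection of operators, some of which need the output of others. Each operator takes a known time per item, and changes the number of items by a known factor, its selectivity. A plan specifies which operators process an item before which others. Burge, Munagala, and Srivastava [4] measure the cost of a plan in two ways:

1. **Bottleneck Metric**: If every operator has its own machine, as with web services, the busiest operator determines the throughput. A plan is charged the *maximum* of the operators' loads.
2. **Sum Metric**: If the operators share one machine, a plan is charged the *sum* of their loads.

The main theorem of [4] (Theorem 3.6 there) says that, for independent selectivities, a greedy algorithm finds an optimal plan under the bottleneck metric in $O(n^5)$ time. The algorithm repeatedly adds the operator that can be attached most cheaply to the plan built so far. The difficulty is that these attachments create dependencies that the query never asked for. To benefit from a selective operator, a later operator must also accept everything that was placed before it, so early choices might seem to make later ones expensive.

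The proof in [4] handles this by maintaining an optimal plan that contains the greedy partial plan. At each step it moves an operator within that plan, reroutes the operator's output through a new join, bounds the effect downstream, and distinguishes cases according to where the bottleneck now lies.

In this paper, we show directly that the extra dependencies are harmless (Lemma 3.2). Given this fact, *any* feasible plan offers the algorithm, at *every* step, a move costing no more than that plan does, and optimality follows (Theorem 3.3). We prove the full theorem, for the same algorithm and with the same running time, allowing any nonnegative costs and selectivities and any way of breaking ties. The only external result we use is that a minimum cut can be computed in cubic time.

Section 2 sets up the model. Section 3 describes the algorithm and proves the main theorem. Section 4, which is independent of Section 3, gives a short proof of the inapproximability result of [4] for the sum metric. Section 5 concludes.

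### 1.1 Related Work

The model and the greedy algorithm come from [4] and from the paper of Srivastava, Munagala, Widom, and Motwani on web services [10]. The exchange argument described above is the only earlier correctness proof that we know of. Later work includes latency objectives and heterogeneous machines [3], and plans that route different items differently [5]; see [7] for a survey.

Our proof borrows two ideas. The first is to compare the set chosen by the algorithm with its intersection with a competing set. This comparison appears in Claim 3.5 of [4], and is a standard uncrossing step in submodular optimization. We apply it within the greedy plan alone, which is what removes the need for an exchange. The second is to examine the first operator of a competing plan that the algorithm has not yet placed. This mirrors the analysis of Lawler's least-cost-last rule for min-max scheduling [8]. The minimum-cut subroutine, also used in [4], is Picard's reduction for closure problems [9].

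Under the sum metric, we keep the instance constructed in [4] and change only its analysis. We replace the recursive halving used there by deletion of minimum-degree vertices [2], which Andersen [1] used in a similar reduction with quadratic loss.

## 2. PRELIMINARIES

A query is a set $\mathcal F=\{f_1,\dots,f_n\}$ of operators together with a strict partial order $\prec$ of precedence constraints. The *prerequisites* of $f_i$ are $M_i=\{f_j \mid f_j\prec f_i\}$.

**Definition 2.1 (Precedence-Closed Set).** *A set $D\subseteq\mathcal F$ is precedence-closed if $M_i\subseteq D$ for every $f_i\in D$.*

Operator $f_i$ has a *cost* $c_i\ge0$ and a *selectivity* $\sigma_i\ge 0$, which may exceed 1. Except in Section 3.4, selectivities are independent, meaning that the combined selectivity of a set $S$ is

$$R[S]=\prod_{f_i\in S}\sigma_i .$$

Running times in Section 3 count arithmetic operations on real numbers, including logarithms, at unit cost. Section 3.1 explains why finite precision suffices for rational inputs.

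### 2.1 Bottleneck Cost Metric

A *plan* is a directed acyclic graph (DAG) $\mathcal H$ on $\mathcal F$. The *predecessors* of $f_i$, written $P_i(\mathcal H)$, are the other operators from which $f_i$ can be reached in $\mathcal H$. The plan is *feasible* if $M_i\subseteq P_i(\mathcal H)$ for all $i$. In a feasible plan every set $P_i(\mathcal H)$ is precedence-closed, since $f_j\in P_i(\mathcal H)$ gives $M_j\subseteq P_j(\mathcal H)\subseteq P_i(\mathcal H)$.

**Definition 2.2 (Bottleneck Problem).** *Operator $f_i$ incurs cost $c_i\,R[P_i(\mathcal H)]$ in plan $\mathcal H$. The problem is to find a feasible plan minimizing*

$$\operatorname{cost}(\mathcal H)=\max_i\; c_i\,R[P_i(\mathcal H)].$$

## 3. GREEDY ALGORITHM

Sections 3.1 and 3.2 recall the algorithm of [4] and its implementation. The new proof is in Section 3.3.

### 3.1 Adding a Single Operator

Let $\bar{\mathcal H}$ be a partial plan, that is, a DAG on some of the operators. We use the same symbol for its set of operators. Its *frontier* consists of the operators $f_x\notin\bar{\mathcal H}$ with $M_x\subseteq\bar{\mathcal H}$. For such an operator, call a set $S\subseteq\bar{\mathcal H}$ *admissible for $f_x$* if

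$$M_x\subseteq S\qquad\text{and}\qquad P_i(\bar{\mathcal H})\subseteq S\ \text{ for every } f_i\in S .$$

These are the sets that can become the predecessors of $f_x$ when it is attached to $\bar{\mathcal H}$. The set $\bar{\mathcal H}$ is admissible, and the intersection of two admissible sets is admissible.

**Lemma 3.1.** *An admissible set for $f_x$ with minimum $R[S]$ can be found in $O(n^3)$ time.*

*Proof.* If some operator of $\bar{\mathcal H}$ has selectivity 0, take $S=\bar{\mathcal H}$. Otherwise put $w_i=\ln\sigma_i$, and form a network on the operators of $\bar{\mathcal H}$, a source $s$, and a sink $t$, with the following edges:

- $s\to f_i$ of capacity $-w_i$ if $w_i<0$, and $f_i\to t$ of capacity $w_i$ if $w_i\ge0$;
- $s\to f_i$ of infinite capacity if $f_i\in M_x$;
- $f_j\to f_i$ of infinite capacity if $f_i\in P_j(\bar{\mathcal H})$.

The cut with source side $\{s\}\cup S$ is finite exactly when $S$ is admissible. Its capacity is then

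$$\sum_{f_i\in S,\;w_i\ge0}w_i\;-\sum_{f_i\in\bar{\mathcal H}\setminus S,\;w_i<0}w_i\;=\;\ln R[S]\;-\sum_{f_i\in\bar{\mathcal H},\;w_i<0}w_i .$$

The last sum does not depend on $S$, so a minimum cut gives the required set. A minimum cut in a network with $O(n)$ nodes can be computed in $O(n^3)$ time [6]. □

If the selectivities are ratios of positive integers at most $B$, then two unequal values of $R$ have ratio at least $1+B^{-n}$, so their logarithms differ by at least $B^{-n}/2$. Hence approximating each $w_i$ with error below $B^{-n}/(2n)$ still yields an exact minimizer.

### 3.2 General Case

> **Algorithm *Greedy***
> 1. Start with $\bar{\mathcal H}$ empty. Repeat lines 2–4 until it contains all of $\mathcal F$.
> 2. For each $f_x$ in the frontier, find an admissible set $S_x$ with minimum $R[S_x]$.
> 3. Choose a frontier operator $f_x$ with minimum $c_x\,R[S_x]$.
> 4. Add $f_x$ to $\bar{\mathcal H}$, with an edge into it from each operator of $S_x$.

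The presentation in [4] differs in two inessential ways. First, it draws edges only from the maximal operators of $S_x$, which produces the same predecessor sets. Second, it expresses line 2 as an integer optimum of a linear program, with objective $\log c_x+\sum_i z_i\log\sigma_i$, whose integer points are the indicator vectors of the admissible sets. Fractional points do not lower the optimum, since any feasible $z$ is the average over $\tau\in(0,1]$ of the indicator vectors of the admissible sets $\{f_i\mid z_i\ge\tau\}$.

Because $\prec$ is acyclic, the frontier is nonempty until the algorithm ends. New edges enter only the operator being added. Thus the output is a DAG, and the predecessors of $f_x$ are permanently the set $S_x\supseteq M_x$ with which it was added. In particular, the output is feasible.

### 3.3 Analysis of Greedy Algorithm

Fix a run of *Greedy*, and write $P_i$ for the predecessors of $f_i$ in its output. For $D\subseteq\mathcal F$, let

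$$D^+=D\cup\bigcup_{f_i\in D}P_i .$$

This set contains the predecessors of each of its members, and it lies in $\bar{\mathcal H}$ whenever $D$ does. So at any iteration,

$$\text{if } f_x\notin\bar{\mathcal H}\text{ and } M_x\subseteq D\subseteq\bar{\mathcal H},\text{ then } D^+\text{ is admissible for } f_x. \tag{1}$$

**Lemma 3.2.** *If $D$ is precedence-closed, then $R[D^+]\le R[D]$.*

*Proof.* We use induction on $|D|$, the empty set being trivial. Let $f_x$ be the member of $D$ that *Greedy* added last, and let $E=D\setminus\{f_x\}$. Then $M_x\subseteq E$, and $E$ is precedence-closed because operators are added after their prerequisites. When $f_x$ was added, $E^+$ was admissible for it by (1), and hence so was $P_x\cap E^+$. Since line 2 chose $P_x$, we have $R[P_x]\le R[P_x\cap E^+]$. Multiplying both sides by $R[E^+\setminus P_x]$ gives $R[P_x\cup E^+]\le R[E^+]$. Finally, $D^+$ is the disjoint union of $\{f_x\}$ and $P_x\cup E^+$, so

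$$R[D^+]=\sigma_x\,R[P_x\cup E^+]\le\sigma_x\,R[E^+]\le\sigma_x\,R[E]=R[D].\qquad\square$$

**Theorem 3.3.** *For independent selectivities and arbitrary precedence constraints, Greedy returns a plan of minimum bottleneck cost in $O(n^5)$ time, however ties are broken.*

*Proof.* Take any feasible plan $\mathcal H^*$ and any iteration of *Greedy*. Let $f_y$ be the first operator outside $\bar{\mathcal H}$ in a topological order of $\mathcal H^*$, and let $D=P_y(\mathcal H^*)$. Then $D$ is precedence-closed and $M_y\subseteq D\subseteq\bar{\mathcal H}$. So $f_y$ is in the frontier, and $D^+$ is admissible for it by (1). By lines 2–3 and Lemma 3.2, the operator added in this iteration incurs cost at most

$$c_y\,R[D^+]\le c_y\,R[D]\le\operatorname{cost}(\mathcal H^*).$$

This holds in every iteration, so the output is optimal.

The running time is dominated by at most $n^2$ applications of Lemma 3.1. □

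### 3.4 Correlated Selectivities

Correlated selectivities are left open in [4]. The proof above covers one class of them: those for which evaluating more operators first never increases the selectivity of a later operator. For positive $R$, this property is equivalent to *log-submodularity*:

$$R[A\cup B]\;R[A\cap B]\le R[A]\;R[B]\qquad\text{for all } A,B\subseteq\mathcal F. \tag{2}$$

**Proposition 3.4.** *If $R$ is any positive set function satisfying (2), then Greedy returns a plan of minimum bottleneck cost.*

*Proof.* The optimality argument used the product form of $R$ only in the last two steps of Lemma 3.2. In the notation of that proof, (2) with $A=P_x$ and $B=E^+$ turns $R[P_x]\le R[P_x\cap E^+]$ into $R[P_x\cup E^+]\le R[E^+]$. The right side is at most $R[E]$ by induction. Now (2) with $A=D$ and $B=P_x\cup E^+$ gives $R[D^+]\,R[E]\le R[D]\,R[P_x\cup E^+]\le R[D]\,R[E]$. □

We do not claim the $O(n^5)$ bound here, since line 2 need no longer be a minimum-cut problem.

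## 4. SUM COST METRIC

Under the sum metric, as in [4], all selectivities are at most 1, a plan is a linear order respecting $\prec$, and its cost is $\sum_i c_i\,R[P_i(\mathcal H)]$.

**Definition 4.1 (Densest $k$-subgraph).** *Given a simple graph on $n$ vertices and an integer $k\le n$, find $k$ vertices spanning as many edges as possible. We denote the optimum by $m^*$.*

In this section $n$ counts vertices, $N$ counts operators, and $\lg$ is the binary logarithm. Theorem 4.7 of [4] derives a better than $n^{-\rho}$ approximation for densest $k$-subgraph from a sum-metric approximation with exponent $(\rho-o(1))/(2\lg6)\approx\rho/5.17$. The next theorem shows that any constant exponent below $\rho/4$ suffices.

**Theorem 4.2.** *Let $\theta>0$ be a constant, and suppose that the sum metric problem on $N$ operators has a polynomial-time $N^\theta$-approximation. Then one can find, in polynomial time, $k$ vertices spanning at least $m^*/(100\,n^{4\theta}\lg n)$ edges. If $\theta<\rho/4$, this is a better than $n^{-\rho}$ approximation for all large $n$.*

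*Proof.* Assume $m^*\ge1$, so that $2\le k\le n$. We may also assume that $m^*$ is known, by trying all values up to $n^2$ and keeping the best output. Choose a rational $\sigma>0$ with $n^{-2}\le\sigma^{m^*}\le n^{-1}$, for which $O(\log n)$ bits suffice. Following [4], make each vertex an operator of cost 1 and selectivity 1. Make each edge an operator of cost 0 and selectivity $\sigma$, whose prerequisites are its endpoints. Since $N\le n^2$, the approximation ratio on this instance is at most $r=n^{2\theta}$.

A plan that begins with the vertices and then the edges of a densest $k$-subgraph costs at most $k+(n-k)/n\le2k$. The plan returned therefore costs at most $2rk$. Let $W$ consist of its first $\min\{n,\lceil4rk\rceil\}$ vertices, so that $k\le|W|\le5rk$, and let $m$ be the number of edges spanned by $W$. We claim that

$$m\ge \frac{m^*}{2\lg n}.$$

This is clear if $|W|=n$. Otherwise $|W|\ge4rk$. Any edge placed before a member of $W$ has both endpoints in $W$, so each member of $W$ incurs cost at least $\sigma^m$. Hence $4rk\,\sigma^m\le2rk$, which gives $n^{-2m/m^*}\le\sigma^m\le1/2$ and proves the claim.

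Now delete minimum-degree vertices from the subgraph induced by $W$, one at a time, until $k$ remain. A deletion from a graph with $j$ vertices keeps at least a fraction $(j-2)/j$ of its edges. The number of edges remaining is therefore at least

$$m\cdot\frac{k(k-1)}{|W|(|W|-1)}\;\ge\;\frac{m}{50r^2}\;\ge\;\frac{m^*}{100\,n^{4\theta}\lg n}.\qquad\square$$

## 5. CONCLUSIONS

We have shown that greedy optimality under the bottleneck metric follows from the inequality $R[D^+]\le R[D]$ for precedence-closed sets $D$. The inequality concerns only the algorithm's own plan and does not involve the operator costs. These enter once, when a greedy step is compared with a single operator of a competing plan. Under the sum metric, one counting step and the deletion of minimum-degree vertices suffice to analyze the reduction from densest $k$-subgraph.

A natural next question is which correlated selectivities, beyond the log-submodular ones, still allow an optimal bottleneck plan to be found greedily.
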